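# Which Loss Functions Can Be Boosted?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex losses, boosting turns a weak learner into an algorithm that matches the best ensemble of base classifiers. Nock and Mansour showed that boosting can be run on essentially any loss using only its values. Their guarantee rests on a regularity assumption that is expected to break near local minima. For global optimization, their question therefore remains: which losses can boosting optimize efficiently, and what information does it need?

We answer this question for every bounded loss. To a loss and an interaction order $k$ (the depth of the weak learner's trees) we attach an explicit curve $\Psi_k$. If the best ensemble has risk $r$, then $O(\gamma^{-2}\varepsilon^{-2}\log(1/\varepsilon))$ calls to a $\gamma$-weak agnostic learner give risk $\Psi_k(r+\varepsilon)+\varepsilon$, with no convexity or continuity assumption. Beating $\Psi_k(r)$ by a constant takes a number of calls linear in the size of the base class. If one-way functions exist, then in the membership query model no polynomial-time algorithm beats it, black-box or not. In particular, a loss can be boosted to its global optimum from a weak learner for the base class if and only if it has the same Bayes risk as its convex envelope.

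## 1 Introduction

Schapire's theorem says that weak learning implies strong learning [29]. Boosting has since become a general method for minimizing a loss over ensembles of base classifiers. It is well understood for convex losses. Convex losses are sensitive to noise [21], and many boosters have been built on non-convex ones, such as the sigmoid loss [23] and the Savage loss [22]. These boosters come with no guarantee of reaching the global optimum.

Nock and Mansour [26] asked which losses can be boosted, and with what information. Their algorithm replaces derivatives by secants and accepts almost any loss. It decreases the training loss as long as two conditions hold along the run: the weak learner keeps a fixed edge on relabeled samples, and the weights remain regular. They observe that the second condition is expected to fail as the run approaches a local minimum. This leaves open whether local minima are an obstacle for one algorithm or for boosting itself.

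**In this paper**, we determine the best guarantee that boosting can give for each loss. We use the standard agnostic weak learner, which recovers a fraction $\gamma$ of the best available edge, and we let it combine up to $k$ base classifiers. The answer is a concave function $\Psi_k$ that depends only on the loss and on $k$. We call it the *frontier* of the loss, and we prove three statements about it.

- **The frontier is attained** by one algorithm that uses only loss values and makes polynomially many calls (Theorem 5.3).
- **No black-box booster beats it** without a number of calls comparable to reading the whole base class. This holds for an exact weak learner, unlimited computation, any sample size and any rule for aggregation (Theorem 5.4).
- **No polynomial-time algorithm beats it** when learning with queries under the uniform distribution, if one-way functions exist. Here the weak learner is an explicit polynomial-time program (Theorem 5.5).

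Each loss thus has an *order*, the least $k$ at which it can be boosted to its global optimum. The order has little to do with how rough the loss looks. The spring loss of [26], with its many peaks and local minima, has order one. The clipped logistic loss of the same paper does not. The Savage loss has a finite order greater than one, and the sigmoid loss has no finite order. All proofs are in the Appendix.

## 2 Related work

Agnostic boosting [2, 19, 10, 5, 7] concerns mainly the 0/1 loss against a class of binary classifiers. Hazan and Singh [17] treat convex losses. Bressan et al. [4] classify cost-sensitive weak guarantees in the realizable case. They vary the weak learner's guarantee, whereas we fix the standard guarantee and vary the loss.

The closest positive results come from omniprediction. Gopalan et al. [15] show that multicalibration [18], which a weak agnostic learner can provide, minimizes all convex Lipschitz losses. They also give a non-convex loss on which it fails [15, Lemma 6.7]. Gopalan et al. [14] handle a non-convex loss $\ell$ given a weak learner for the loss-dependent class of functions $\ell(1,f)-\ell(0,f)$. This covers losses for which that difference is linear or polynomial in $f$; see also [27, 6]. Polynomial approximation of non-convex losses goes back at least to [31]. These works give sufficient conditions. We are not aware of an earlier necessary and sufficient one.

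The negative results of [21, 1] concern algorithms that minimize a convex surrogate, while ours apply to every booster. Moment matching is a familiar source of lower bounds [8], and so are random base classes [11]. Our sharing lemma builds boundedly indistinguishable distributions in the sense of [3]. The form of our result, in which one relaxation and one rounding are optimal for every objective, follows Raghavendra's theorem for constraint satisfaction [28].

## 3 Definitions and notations

We write $[n]=\{1,\dots,n\}$, and $\Delta(A)$ for the distributions on a finite set $A$. The domain $\mathcal X$ is countable and the label set $\mathcal Y$ is finite. Predictions lie in $\mathcal Z=[-1,1]^q$. A *loss* is **any** function
$$\ell:\mathcal Y\times\mathcal Z\to[0,1].$$
A margin loss $F$, applied to ensembles of total weight at most $B$, is the case $q=1$, $\mathcal Y=\{\pm1\}$, $\ell(y,z)=F(Byz)$, rescaled to $[0,1]$. Taking $q>1$ covers multiclass scores.

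Let $\mathcal H\subseteq[-1,1]^{\mathcal X}$ be the *base class*. Let $\mathcal H_k$ consist of the products of at most $k$ members of $\mathcal H$, with repetitions allowed, together with their negatives. The empty product is $1$. An *ensemble* is a map $f:\mathcal X\to\mathcal Z$ whose coordinates lie in $\operatorname{conv}\mathcal H_1$. For a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, let
$$\operatorname{risk}(f)=\mathbb E_{\mathcal D}\,\ell(y,f(x)),\qquad \mathrm{OPT}=\inf_{f\text{ ensemble}}\operatorname{risk}(f).$$
A booster may output any predictor, including a randomized one.

**Assumption 3.1 (weak learner of order $k$).** Given points $x_1,\dots,x_m$ and signed weights $w\in\mathbb R^m$, the weak learner returns $g:\mathcal X\to[-1,1]$ with
$$\mathbb E_{i\sim[m]}[w_i g(x_i)]\ \ge\ \gamma\sup_{h\in\mathcal H_k}\mathbb E_{i\sim[m]}[w_i h(x_i)]-\xi\|w\|_\infty .$$
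Here $\gamma\in(0,1]$ is the advantage and $\xi\ge0$ is the slack. The outputs belong to a class $\mathcal G$ whose Rademacher complexity on any $m$ points is at most $\sqrt{d/m}$.

One may take $d=O(\log|\mathcal G|)$, or $d=O(\mathrm{VC}(\mathcal G))$ for binary classifiers. For $k=1$ this is the usual weak agnostic learner [19, 5]. The inequality is implied by a normalized edge of $\gamma$, which is what [26] assumes.

For binary base classifiers, $k$ is the depth of a tree. Each member of $\mathcal H_k$ is a tree of depth at most $k$, and each such tree lies in $2^k\operatorname{conv}\mathcal H_k$. Weak learners for the two classes are therefore the same up to a factor $2^k$ in $\gamma$.

## 4 Matched moments and the frontier of a loss

Let $\Phi(z)\in[-1,1]^J$ list the monomials in $z$ of degrees $1$ to $k$, so that $J=\binom{q+k}{k}-1$. If $f$ is an ensemble, each coordinate of $\Phi\circ f$ lies in $\operatorname{conv}\mathcal H_k$. The weak learner can therefore detect whether the first $k$ moments of $f(x)$ depend on the label. The next definition describes the case where they do not.

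**Definition 4.1.** A family $(\nu_y)_{y\in\mathcal Y}$ of finitely supported distributions on $\mathcal Z$ is *matched* if $\mathbb E_{\nu_y}\Phi$ does not depend on $y$. For $P\in\Delta(\mathcal Y)$, the *Bayes risk* and its *relaxation of order $k$* are
$$L(P)=\inf_{z\in\mathcal Z}\sum_yP(y)\ell(y,z),\qquad L_k(P)=\inf_{(\nu_y)\text{ matched}}\sum_yP(y)\,\mathbb E_{z\sim\nu_y}\ell(y,z).$$

We have $L_1\le L_2\le\dots\le L$. The function $L_1$ is the Bayes risk of the convex envelope
$$\ell^c(y,z)=\inf\{\mathbb E_\nu\ell(y,\cdot):\nu\text{ has mean }z\}.$$

**Definition 4.2.** Let $r_0=\inf\ell$. For $r\ge r_0$, the *frontier* is
$$\Psi_k(r)=\sup\Big\{\sum_b\pi_bL(P_b)\ :\ \sum_b\pi_bL_k(P_b)\le r\Big\},$$
where the supremum is over finite mixtures of distributions $P_b\in\Delta(\mathcal Y)$ with weights $\pi_b$.

Some point mass $P$ has $L_k(P)=r_0$, so the constraint is feasible. The frontier takes values in $[0,1]$ and is concave and nondecreasing. It is therefore continuous on $(r_0,\infty)$. It also satisfies $L(P)\le\Psi_k(L_k(P))$.

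Monomials are affinely independent, so $\operatorname{conv}\Phi(\mathcal Z)$ contains a cube $u_0+[-\rho,\rho]^J$. The constant $\rho\in(0,1]$ depends only on $q$ and $k$, and $\rho=1$ for $k=1$. The following lemma takes the place of every regularity assumption on the loss.

**Lemma 4.3.** Let $\varepsilon\in(0,1)$, $u\in\mathbb R^J$ and $\mathcal Y'\subseteq\mathcal Y$. For $y\in\mathcal Y'$, let $\nu_y$ be finitely supported with $\|\mathbb E_{\nu_y}\Phi-u\|_\infty\le\rho\varepsilon$. Then for every $P$,
$$L_k(P)\le\sum_{y\in\mathcal Y'}P(y)\,\mathbb E_{\nu_y}\ell(y,\cdot)+P(\mathcal Y\setminus\mathcal Y')+\varepsilon .$$

(Proof in Section A.2.)

## 5 Boosting up to the frontier, and no further

### 5.1 Algorithm: MomentBoost

Fix $\varepsilon\in(0,1/2]$ and set
$$\delta=\frac{\rho\varepsilon}2,\qquad \eta=\frac{\gamma^2\delta}{16},\qquad T=\Big\lceil\frac{2\ln(2J/\varepsilon)}{\eta\delta}\Big\rceil=\Big\lceil\frac{128\ln(2J/\varepsilon)}{\gamma^2\rho^2\varepsilon^2}\Big\rceil,$$
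$$v_0=\eta\delta T,\qquad c_t=\frac{\eta\varepsilon T}{J}\Big(1+\frac{\eta\delta}2\Big)^{-t},\qquad W=c_0\sinh v_0=O\Big(\frac{J\ln(2J/\varepsilon)}{\rho\varepsilon^2}\Big).$$

The algorithm reads the loss only on a *table*. This is a finite set $A\subset\mathcal Z$ such that every $z\in\mathcal Z$ has some $a\in A$ with
$$\|\Phi(a)-\Phi(z)\|_\infty\le\delta/4,\qquad \ell(y,a)\le\ell(y,z)+\varepsilon\quad\text{for all }y. \tag{1}$$
Every loss has a table, because the vectors $(\Phi(z),\ell(\cdot,z))$ form a bounded set in finite dimension. For a Lipschitz loss, a uniform grid will do. For a general loss the table is part of the input, since value queries cannot locate an isolated dip.

The table defines a surrogate loss on $\mathbb R^J$, computable by linear programming:
$$\tilde\ell(y,u)=\min\Big\{1,\ \min_{\nu\in\Delta(A)}\Big[\mathbb E_\nu\ell(y,\cdot)+\Big(\frac{\|\mathbb E_\nu\Phi-u\|_\infty}{\delta}-1\Big)_+\Big]\Big\}.$$

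> **Algorithm 1: MomentBoost**
>
> **Input:** a sample $(x_i,y_i)_{i\in[m]}$, a hold-out sample of size $m$, a table $A$.
>
> **Step 1.** Let $e_{0i}=0\in\mathbb R^J$ for $i\in[m]$.
>
> **Step 2.** For $t=1,\dots,T$, and for all $i\in[m]$ and $j\in[J]$:
>
> - **2.1** Let $w_{tij}=c_t\sinh\big(\operatorname{clip}_{[-v_0,v_0]}(\eta e_{(t-1)ij})\big)$.
> - **2.2** Let $g_{tj}$ be the weak learner's answer to the weights $(w_{tij})_{i\in[m]}$.
> - **2.3** Let $z_{ti}$ minimize $\ell(y_i,a)+\langle w_{ti},\Phi(a)\rangle$ over $a\in A$.
> - **2.4** Let $e_{ti}=e_{(t-1)i}+\Phi(z_{ti})-g_t(x_i)/\gamma$.
>
> **Step 3.** Let $U=\frac1{\gamma T}\sum_tg_t$. For each multiple $\lambda$ of $\varepsilon$ in $[0,1/\varepsilon]$, let $\hat f_\lambda(x)$ be a draw from a distribution $\nu\in\Delta(A)$ that minimizes
> $$\max_y\big[\mathbb E_\nu\ell(y,\cdot)-\lambda\tilde\ell(y,U(x))\big].$$
>
> **Return** the $\hat f_\lambda$ with the least hold-out loss.

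**Step 2** fits $J$ linear combinations of weak hypotheses, one for each moment. In Step 2.3 each example picks a target by a global minimization over the table, so local minima play no role. The weights measure how far the fitted moments are from those of the targets. The ingredients are known: rescaling by $1/\gamma$ comes from [5, 17], the discounted potential from parameter-free online learning [25], and clipping from [9].

**Step 3** rounds the fitted moments to a prediction.

### 5.2 Convergence of MomentBoost

**Assumption 5.1.** The slack satisfies $\xi\le\gamma\varepsilon/(JW)$.

This asks only for an inverse-polynomial slack. We begin with the training guarantee.

**Lemma 5.2.** Under Assumptions 3.1 and 5.1, on every sample and for every ensemble $f$,
$$\mathbb E_{i\sim[m]}\,\tilde\ell(y_i,U(x_i))\le\mathbb E_{i\sim[m]}\,\ell(y_i,f(x_i))+3\varepsilon .$$

(Proof in Section A.3.)

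**Theorem 5.3.** Suppose Assumptions 3.1 and 5.1 hold, and that for a large enough absolute constant $C$,
$$m\ge C\Big(\frac{J^2d}{\gamma^2\rho^2\varepsilon^4}+\frac{\ln(1/(\varepsilon\beta))}{\varepsilon^2}\Big).$$
For every loss and every $\mathcal D$, MomentBoost makes $JT$ calls and, with probability at least $1-\beta$, returns a predictor with
$$\operatorname{risk}(\hat f)\le\Psi_k(\mathrm{OPT}+7\varepsilon)+3\varepsilon .$$

(Proof in Section A.4.) Neither $T$ nor $m$ depends on the loss or on $|\mathcal Y|$. The remaining work is polynomial in $m,T,J,|A|$ and $|\mathcal Y|$.

### 5.3 No black-box booster does better

We give the booster a stronger oracle than Assumption 3.1 does. The base classifiers have names. In a *call*, the booster specifies an arbitrary real score for tuples of at most $k$ classifiers, as a function of their names and complete truth tables. It receives the names and truth tables of the best tuple, with ties broken by a fixed order.

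One call implements a weak learner of order $k$ with $\gamma=1$ and $\xi=0$. One call can also select $k$ classifiers by any splitting criterion, optimize the non-convex loss jointly over $k$ new classifiers and all leveraging coefficients, or read a classifier by name. Apart from its calls and its examples, the booster knows nothing about $\mathcal H$ and $\mathcal D$. Its computation is unlimited.

**Theorem 5.4.** Fix any loss, $k\ge1$, $r>r_0$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following holds for all large $n$ and all $m$. For every booster that uses $m$ examples and at most $cn$ calls, there are a class $\mathcal H$ of at most $n$ binary classifiers and a distribution $\mathcal D$ such that $\mathrm{OPT}\le r$ and, with probability at least $1-\varepsilon$,
$$\operatorname{risk}(\hat f)\ge\Psi_k(r)-\varepsilon .$$

(Proof in Section A.5.) The number of calls required is exponential in the VC dimension of $\mathcal H$. On the same instances, MomentBoost reaches the frontier with a number of calls independent of $n$ and with $O(\log n)$ examples. The proof hides a good ensemble among decoys, in such a way that any $k$ of its members are distributed exactly like decoys.

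### 5.4 No polynomial-time algorithm does better

The original boosting question asks whether efficient weak learning implies efficient strong learning. A strong learner could read the weak learner's code or exploit the structure of the class, and Theorem 5.4 does not exclude this. We exclude it in the model of learning with membership queries under the uniform distribution on a Boolean cube, a main setting for agnostic boosting [19, 10].

In this model the weak learner queries a weight function on the cube, and the inequality of Assumption 3.1 refers to the uniform distribution. The learner queries the labels and outputs a circuit that makes no further queries.

The guarantee of Theorem 5.3 holds here too. We take the whole cube as the sample in Lemma 5.2, and compute the weights at a point on demand by querying its label and replaying Step 2. MomentBoost needs no description of $\mathcal H$.

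**Theorem 5.5.** Assume that one-way functions exist. Let $\ell$ be a loss that can be evaluated to any fixed accuracy in polynomial time, as every continuous loss can. Fix $k\ge1$, $r>r_0$ and $\varepsilon>0$. For keys $s\in\{0,1\}^n$, there are base classes $\mathcal H^s$ and labelings $y_s$ on $\{0,1\}^{O(n)}$, computable in polynomial time given $s$, with the following properties.

1. For every $s$, the class $\mathcal H^s$ has $\mathrm{OPT}\le r$ on the labeling $y_s$.
2. One algorithm, which is not given $s$, is a weak learner of order $k$ for every $\mathcal H^s$. It has advantage $1$, any slack $\xi>0$ and any failure probability $\beta>0$, and it runs in time $\operatorname{poly}(n,1/\xi,\log(1/\beta))$.
3. For uniform $s$ and all large $n$, every polynomial-time learner with queries to $y_s$ has expected risk at least $\Psi_k(r)-\varepsilon$.

(Proof in Section A.6.) Finitely many real constants, independent of $n$, are hard-wired in the construction. For $k=1$ the theorem holds for the single known class $\bigcup_s\mathcal H^s$.

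The idea is visible in two bits. Let $\mathsf F_s$ be a pseudorandom function, and let
$$h_i(x_1,x_2)=\langle s,x_1+x_2\rangle+\mathsf F_s(i,x_i)\pmod 2,\qquad i=1,2.$$
Each $h_i$ is a parity in one half of its input, so any function correlated with it reveals the key. In $h_1+h_2$ the parities cancel, and what remains is unpredictable.

### 5.5 The order of a loss

**Definition 5.6.** The *order* of $\ell$ is the least $k\ge1$ such that $L_k=L$ on $\Delta(\mathcal Y)$. It is infinite if there is no such $k$.

If $L_k=L$, then $\Psi_k(r)\le r$. If $L_k(P)<r<L(P)$ for some $P$, then $\Psi_k(r)\ge L(P)>r$. The three theorems thus give a dichotomy.

**Corollary 5.7.** If $\ell$ has order at most $k$, MomentBoost reaches risk $\mathrm{OPT}+10\varepsilon$. Otherwise there is a constant $\varepsilon_0>0$ such that risk $\mathrm{OPT}+\varepsilon_0$ is out of reach in the sense of Theorem 5.4 and, under its hypotheses, of Theorem 5.5. In particular, **a loss can be boosted to its global optimum from a weak learner for the base class if and only if it has the same Bayes risk as its convex envelope.**

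The criterion is easy to apply.

**Theorem 5.8.**

1. Convex losses have order one. If $\ell(y,z)=e(z)+p_y(z)$, with $e$ arbitrary and each $p_y$ a polynomial of degree at most $k$, then $\ell$ has order at most $k$.
2. Suppose every $z$ is Bayes optimal for some $P$ of full support, as for proper losses with a link. Then $\ell$ has order one if and only if it is convex.

For $q=1$, the following also hold.

3. Suppose each $\ell(y,\cdot)$ is $C^2$, and that for some $\kappa>0$ every $P$ has a point $t\in\mathcal Z$ with $\mathbb E_P\ell(y,z)\ge L(P)+\kappa(z-t)^2$ for all $z$. Then $\ell$ has finite order.
4. A symmetric loss $\ell(y,z)=(1-yg(z))/2$, with $y=\pm1$, has order at most $k$ if and only if $g$ is a polynomial of degree at most $k$.
5. Every 1-Lipschitz loss has $\Psi_k(r)\le r+O(1/k)$. For each $k$, some 1-Lipschitz loss has $\Psi_k(0)\ge1/(k+1)$.

(Proof in Section A.7.) Part 1 recovers sufficient conditions from [15, 14]. In part 3, one depth suffices for every accuracy. By part 4, every order occurs. Section A.7 also verifies the following examples.

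| Margin loss | Order |
|---|---|
| exponential, logistic, hinge, square | $1$ |
| spring loss of [26] | $1$ |
| logistic loss clipped at $-2$ [26], $B\ge3$ | greater than $1$ |
| Savage loss [22], $B\ge1$ | finite, greater than $1$ |
| sigmoid loss [23], 0/1 loss | infinite |

The frontier can also be computed in closed form. For the margin error $\ell(y,z)=\mathbf 1[yz<\theta]$ with $\theta\in(0,1]$,
$$\Psi_1(r)=\min\Big\{\frac12,\ \frac{1+\theta}{2\theta}\,r\Big\}. \tag{2}$$
Convex surrogates were known to lose a factor of order $1/\theta$ on this problem [1]. Equation (2) gives the exact factor, and shows that no efficient booster avoids it, whatever potential it uses.

## 6 Discussion

Nock and Mansour also asked what information about the loss boosting needs. The frontier can be reached with none until the last step. Call a finite partition of $\mathcal X$ into cells $C$ *$\alpha$-multicalibrated* if every $h\in\mathcal H_k$ satisfies
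$$\sum_{C,y}\Pr(C,y)\,\big|\mathbb E[h\mid C,y]-\mathbb E[h\mid C]\big|\le\alpha .$$
Such partitions are built from a weak agnostic learner without reference to any loss [18, 15].

**Proposition 6.1.** Take an $\alpha$-multicalibrated partition. For every loss and every $\varepsilon\in(0,1)$, predicting in each cell a constant that is optimal for that cell up to $\varepsilon$ gives risk at most
$$\Psi_k\big(\mathrm{OPT}+2\varepsilon+J\alpha/(\rho\varepsilon)\big)+\varepsilon .$$

(Proof in Section A.8.) Together with our lower bounds, this shows that multicalibration gives the optimal worst-case guarantee for all losses at once, including those it fails to minimize.

Our lower bounds do not contradict [26], whose theorem concerns the training loss and is conditional on properties of the run. They are worst-case over base classes. For a class of $n$ listed stumps, a weak learner of order $k$ can be built in time $n^{O(k)}$, and Theorem 5.3 says what this buys.

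Three questions remain. Our predictor is a randomized function of $J$ linear combinations, and we have not characterized what a single linear combination can achieve. We do not claim that our sample bound is optimal. Finally, Theorem 5.5 uses membership queries; for distribution-free learning from random examples, our lower bound is the black-box one.

## 7 Conclusion

For every bounded loss, the best guarantee of efficient boosting is the frontier $\Psi_k$. It is determined by comparing the Bayes risk with its relaxation under $k$ matched moments. Access to derivatives does not move the frontier, and neither does a better descent method. What moves it is the number of base classifiers that the weak learner can combine.

---

# Appendix

## A Supplementary material on proofs

Lemmas that appear only here are labeled with letters.

### A.1 Helper results

**Lemma A.** For $r>r_0$ and $\varepsilon>0$, there are a finite mixture $(\pi_b,P_b)$ and, for each $b$, a matched family $(\nu_{b,y})_y$ such that
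$$\sum_{b,y}\pi_bP_b(y)\,\mathbb E_{\nu_{b,y}}\ell(y,\cdot)<r,\qquad \sum_b\pi_bL(P_b)>\Psi_k(r)-\varepsilon. \tag{3}$$
Both inequalities survive small enough changes of $\pi$, $P_b$ and $\nu_{b,y}$ in total variation.

*Proof.* By continuity, some $r'\in(r_0,r)$ has $\Psi_k(r')>\Psi_k(r)-\varepsilon$. Take a nearly optimal mixture for $\Psi_k(r')$, and a nearly optimal matched family for each $L_k(P_b)$. The last claim holds because $\ell$ is bounded and $L$ is 1-Lipschitz in total variation. ∎

**Lemma B (sharing).** Take finitely many matched families $(\nu_{b,y})_y$ and $\tau\in(0,1)$. There are $R\ge k$, weight vectors $\alpha^1,\dots,\alpha^q\in\Delta([R])$ and distributions $\mu_{b,y}$ on $\{\pm1\}^R$ such that:

1. the marginal of $\mu_{b,y}$ on any $k$ coordinates does not depend on $y$;
2. for $h\sim\mu_{b,y}$, the law of $(\langle\alpha^j,h\rangle)_{j\in[q]}$ is within $\tau$ of $\nu_{b,y}$ in total variation.

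*Proof.* We first realize the values exactly, which matters because $\ell$ may be discontinuous. We then correct the marginals.

Let $V\subset[-1,1]$ be the finite set of coordinates of all support points. For an integer $n_0\ge k$, write each $v\in V$ as $\theta_vv^++(1-\theta_v)v^-$, where $v^\pm$ are its neighbors in the grid $\{-1+2i/n_0:0\le i\le n_0\}$. For $\sigma\in\{-,+\}^V$, let $\omega_\sigma$ be the probability of $\sigma$ when each $\sigma_v$ is independently $+$ with probability $\theta_v$. Then
$$\sum_\sigma\omega_\sigma v^{\sigma_v}=v\qquad\text{for every }v\in V.$$

Create one block of $n_0$ coordinates for each pair $(j,\sigma)$. The number of blocks, $K=q2^{|V|}$, does not depend on $n_0$. Let $\alpha^j$ put weight $\omega_\sigma/n_0$ on each coordinate of block $(j,\sigma)$.

Draw $z\sim\nu_{b,y}$. Given $z$, fill the blocks independently, taking block $(j,\sigma)$ uniform among the sign vectors with average $v^{\sigma_v}$, where $v=z_j$. Call the resulting law $\mu'_{b,y}$. Under it, $\langle\alpha^j,h\rangle=z_j$ exactly.

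For a law $\mu$ invariant under permutations within blocks, and for $\kappa\in\mathbb N^K$ with $1\le|\kappa|\le k$, let $M_\kappa(\mu)$ be the expected product of $\kappa_i$ distinct coordinates from each block $i$. The vector $M(\mu)$ determines all marginals of $\mu$ on $k$ coordinates.

As $n_0\to\infty$, sampling without replacement approaches independent sampling, and $v^\pm\to v$. Hence $M_\kappa(\mu'_{b,y})$ tends to a moment of $\nu_{b,y}$ of degree $|\kappa|$. Since the family is matched, $M(\mu'_{b,y})$ tends to a vector $M_b$ that does not depend on $y$.

If all coordinates are independent, with mean $t_i$ in block $i$, then $M=(t^\kappa)_\kappa$. Mixtures of such laws realize the convex hull of $\{(t^\kappa)_\kappa:t\in[-1,1]^K\}$. This set does not depend on $n_0$. It has an interior point $M_*$, because monomials are affinely independent. So for large $n_0$ there are mixtures $\mu''_{b,y}$ with
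$$M(\mu''_{b,y})=M_*+\tfrac{1-\tau}{\tau}\big(M_b-M(\mu'_{b,y})\big).$$
The law $\mu_{b,y}=(1-\tau)\mu'_{b,y}+\tau\mu''_{b,y}$ satisfies part 2. It has $M(\mu_{b,y})=(1-\tau)M_b+\tau M_*$, which gives part 1. ∎

The next lemma is in the spirit of averaging sets [30].

**Lemma C (equal weights).** Take finitely many matched families $(\nu_{b,y})_y$ and $\tau\in(0,1)$. For all large $N_0$, there is for each $(b,y)$ a list of $N_0$ points of $\mathcal Z$ whose empirical law is within $\tau$ of $\nu_{b,y}$ in total variation. For each $b$, these empirical laws are matched.

*Proof.* The partial derivatives of $\Phi$ at interior points span $\mathbb R^J$, since otherwise a nonconstant polynomial would have zero gradient. So the map $(t_1,\dots,t_J)\mapsto\frac1J\sum_i\Phi(t_i)$ has a surjective differential at some interior point of $\mathcal Z^J$. Its image therefore contains a ball, whose center we call $u_*$.

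Let $u_b=\mathbb E_{\nu_{b,y}}\Phi$ and $N_1=J\lfloor\tau N_0/(2J)\rfloor$. Choose $N_0-N_1$ support points of $\nu_{b,y}$ whose empirical law tends to $\nu_{b,y}$ as $N_0\to\infty$. Their mean of $\Phi$ is $u_b+e$, where $e\to0$.

For large $N_0$, some $J$-tuple has mean of $\Phi$ equal to $u_*-e(N_0-N_1)/N_1$. Append $N_1/J$ copies of this tuple. The sum of $\Phi$ over the whole list is $(N_0-N_1)u_b+N_1u_*$, which does not depend on $y$. The distance to $\nu_{b,y}$ is at most $\tau/2+o(1)$. ∎

### A.2 Proof of Lemma 4.3

If $\mathcal Y'$ is empty, the claim follows from $L_k\le1$. Otherwise, for $y\in\mathcal Y'$, the point
$$u_0+\tfrac{1-\varepsilon}{\varepsilon}\big(u-\mathbb E_{\nu_y}\Phi\big)$$
lies in $u_0+[-\rho,\rho]^J$. It therefore equals $\mathbb E_{\nu'_y}\Phi$ for some finitely supported $\nu'_y$.

The law $(1-\varepsilon)\nu_y+\varepsilon\nu'_y$ has moment vector $(1-\varepsilon)u+\varepsilon u_0$, and its expected loss on label $y$ is at most $\mathbb E_{\nu_y}\ell(y,\cdot)+\varepsilon$. Assign any one of these laws to the labels outside $\mathcal Y'$, where the loss is at most $1$. The resulting family is matched and gives the bound. ∎

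### A.3 Proof of Lemma 5.2

Let $\hat r=\mathbb E_i\ell(y_i,f(x_i))$ and $D_{ti}=e_{ti}-e_{(t-1)i}$. Note that $\|D_{ti}\|_\infty\le2/\gamma$ and $|w_{tij}|\le W$.

**One round.** By Step 2.3 and (1),
$$\ell(y_i,z_{ti})+\langle w_{ti},\Phi(z_{ti})\rangle\le\ell(y_i,f(x_i))+\langle w_{ti},\Phi(f(x_i))\rangle+\varepsilon+\tfrac\delta4\|w_{ti}\|_1 .$$
Each coordinate of $\Phi\circ f$ lies in $\operatorname{conv}\mathcal H_k$. Assumptions 3.1 and 5.1 therefore give
$$\mathbb E_i\langle w_{ti},g_t(x_i)/\gamma\rangle\ge\mathbb E_i\langle w_{ti},\Phi(f(x_i))\rangle-\varepsilon .$$
Averaging the first inequality over $i$ and subtracting the second,
$$\mathbb E_i\big[\ell(y_i,z_{ti})+\langle w_{ti},D_{ti}\rangle\big]\le\hat r+2\varepsilon+\tfrac\delta4\,\mathbb E_i\|w_{ti}\|_1. \tag{4}$$

**The potential.** Let $\varphi$ equal $\cosh$ on $[-v_0,v_0]$, continued by its tangent lines outside. Then $w_{tij}=c_t\varphi'(\eta e_{(t-1)ij})$. We have $|\varphi'|\le\varphi$, and $0\le\varphi''\le\varphi$ almost everywhere.

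For $|b|\le1/2$, the first bound gives $\varphi(v+b)\le e^{|b|}\varphi(v)\le2\varphi(v)$. Taylor's formula then gives
$$\varphi(v+b)\le(1+b^2)\varphi(v)+b\varphi'(v).$$
Apply this with $b=\eta D_{tij}$, for which $b^2\le4\eta^2/\gamma^2=\eta\delta/4$. With $V_t=\mathbb E_i\sum_j\varphi(\eta e_{tij})$, we obtain
$$\frac{c_t}\eta V_t\le\frac{c_t}\eta\Big(1+\frac{\eta\delta}4\Big)V_{t-1}+\mathbb E_i\langle w_{ti},D_{ti}\rangle .$$
Also $\mathbb E_i\|w_{ti}\|_1\le c_tV_{t-1}$, and $c_t(1+\eta\delta/2)=c_{t-1}$. Combining these with (4),
$$\frac{c_t}\eta V_t+\mathbb E_i\ell(y_i,z_{ti})\le\frac{c_{t-1}}\eta V_{t-1}+\hat r+2\varepsilon .$$
Sum over $t$, use $c_0V_0/\eta=\varepsilon T$, and divide by $T$:
$$\mathbb E_i\Big[\frac1T\sum_t\ell(y_i,z_{ti})+\frac\varepsilon J\Big(1+\frac{\eta\delta}2\Big)^{-T}\sum_j\varphi(\eta e_{Tij})\Big]\le\hat r+3\varepsilon. \tag{5}$$

**Comparison with the surrogate.** It remains to show that for each $i$ the bracket in (5) is at least $\tilde\ell(y_i,U(x_i))$.

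If $\|e_{Ti}\|_\infty>\delta T$, its second term is at least $\frac{\varepsilon}{2J}e^{\eta\delta T/2}\ge1$.

Otherwise, let $\nu$ be the empirical law of $z_{1i},\dots,z_{Ti}$. Then $\mathbb E_\nu\Phi-U(x_i)=e_{Ti}/T$ has norm at most $\delta$. So $\tilde\ell(y_i,U(x_i))\le\mathbb E_\nu\ell(y_i,\cdot)$, which is the first term. ∎

### A.4 Proof of Theorem 5.3

**Generalization.** Maurer's inequality [24] states that if each $\psi_i:\mathbb R^J\to\mathbb R$ is $K$-Lipschitz for the Euclidean norm, then with independent uniform signs,
$$\mathbb E\sup_U\sum_i\sigma_i\psi_i(U(x_i))\le\sqrt2K\;\mathbb E\sup_U\sum_{i,j}\sigma_{ij}U_j(x_i).$$
The surrogate takes values in $[0,1]$ and is $(1/\delta)$-Lipschitz in $u$. Each coordinate of $U$ lies in $\gamma^{-1}\operatorname{conv}\mathcal G$. The class of possible functions $\tilde\ell(y,U(x))$ therefore has Rademacher complexity at most $\sqrt2J\sqrt{d/m}/(\gamma\delta)$.

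Fix an ensemble $f$ of risk at most $\mathrm{OPT}+\varepsilon$. By the standard Rademacher bound and Hoeffding's inequality, the following hold together with probability at least $1-\beta/2$. The surrogate risk of every possible $U$ exceeds its training value by at most $\varepsilon$, and the training loss of $f$ is at most $\mathrm{OPT}+2\varepsilon$. Lemma 5.2 then gives
$$\mathbb E_{\mathcal D}\,\tilde\ell(y,U(x))\le\mathrm{OPT}+6\varepsilon. \tag{6}$$
In the query model of Section 5.4, (6) follows directly from Lemma 5.2.

**Rounding.** Suppose $\tilde\ell(y,u)<1$. The minimizing $\nu$ then has $\|\mathbb E_\nu\Phi-u\|_\infty<2\delta=\rho\varepsilon$ and $\mathbb E_\nu\ell(y,\cdot)\le\tilde\ell(y,u)$. Applying Lemma 4.3 to the set of such labels shows that, for all $P$ and $u$,
$$L_k(P)\le\mathbb E_P\tilde\ell(y,u)+\varepsilon .$$

Let $r=\mathrm{OPT}+7\varepsilon$, and let $\lambda_*\ge0$ be a supergradient of $\Psi_k$ at $r$. Since $\mathrm{OPT}\ge r_0$ and $\Psi_k$ takes values in $[0,1]$, we have $\lambda_*\le1/(7\varepsilon)$. So Step 3 tries some $\lambda\in[\lambda_*,\lambda_*+\varepsilon]$. For all $P$ and $u$,
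$$\min_{a\in A}\mathbb E_P\ell(y,a)\le L(P)+\varepsilon\le\Psi_k(L_k(P))+\varepsilon\le\Psi_k(r)+\lambda_*(\varepsilon-r)+\varepsilon+\lambda\,\mathbb E_P\tilde\ell(y,u).$$
By the minimax theorem for finite games, the law $\nu$ chosen in Step 3 satisfies, for every $y$,
$$\mathbb E_\nu\ell(y,\cdot)\le\Psi_k(r)+\lambda_*(\varepsilon-r)+\varepsilon+\lambda\,\tilde\ell(y,U(x)).$$
By (6) and $\tilde\ell\le1$, the last term has expectation at most $\lambda_*(r-\varepsilon)+\varepsilon$. Hence $\operatorname{risk}(\hat f_\lambda)\le\Psi_k(r)+2\varepsilon$.

There are at most $1+\varepsilon^{-2}$ candidates. With probability at least $1-\beta/2$, the hold-out sample estimates all their risks within $\varepsilon/2$. The final selection then costs at most $\varepsilon$. ∎

### A.5 Proof of Theorem 5.4

Take the mixture of Lemma A. Apply Lemma B with $\tau$ small enough to preserve (3). Let $n\ge2R$, and set
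$$M=\lfloor n/R\rfloor\ge\frac n{2R},\qquad c=\frac{\varepsilon}{4kR^{k+1}}.$$
Fix a label $y_0$. The number $N$ of points will be taken large after $n$ and $m$ are fixed.

**The instance.** Independently for each $x\in[N]$, draw a type $b(x)\sim\pi$ and a label $y(x)\sim P_{b(x)}$. Let $\mathcal D$ be uniform on the pairs $(x,y(x))$.

The base class consists of $M$ groups of $R$ classifiers. Pick a group $I$ uniformly. Independently for each point $x$ and each group other than $I$, draw the group's $R$ values at $x$ from $\mu_{b(x),y_0}$. For group $I$ we consider two experiments.

- In the *planted* experiment, its values at $x$ are drawn from $\mu_{b(x),y(x)}$.
- In the *null* experiment, they are drawn from $\mu_{b(x),y_0}$, like those of the other groups.

In the planted experiment, apply the weights $\alpha^1,\dots,\alpha^q$ to group $I$. By (3) and the law of large numbers, this ensemble has risk at most $r$ with probability tending to $1$ as $N\to\infty$.

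**The planted group is not found.** Define the *censored run* of the booster by answering each call with the best tuple that avoids group $I$. It uses the same examples and coins as the true run.

For $S\subseteq[R]$ with $|S|=k$, let $E_S$ be the following event: at some call of the censored run, the answer is outranked by a tuple that uses group $I$, and uses it only at positions in $S$. If no $E_S$ occurs, the true and censored runs coincide, by induction on the calls.

The event $E_S$ is determined by $I$, the examples, the coins, the classifiers outside group $I$, and the classifiers of group $I$ at positions in $S$. By part 1 of Lemma B, these have the same joint law in both experiments. So $\Pr(E_S)$ is the same in both.

In the null experiment, if the true run never returns a member of group $I$, then it equals the censored run and $E_S$ fails. The true run is independent of $I$ in that experiment, and it returns members of at most $kcn$ groups. Thus $\Pr(E_S)\le kcn/M$.

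By a union bound over $S$, the two runs differ in the planted experiment with probability at most $R^k\,kcn/M\le\varepsilon/2$.

**The censored run has large risk.** Condition on the types, $I$, the classifiers outside group $I$, the examples and the coins. This fixes the output of the censored run. The labels of unsampled points remain independent, with laws $P_{b(x)}$. The conditional expected risk of the output is therefore at least
$$\frac1N\sum_xL(P_{b(x)})-\frac mN .$$
Apply Hoeffding's inequality to the unsampled labels, and then to the types. By (3), the risk is at least $\Psi_k(r)-\varepsilon$ with probability tending to $1$ as $N\to\infty$.

For large $N$, the planted experiment thus has both $\mathrm{OPT}\le r$ and $\operatorname{risk}(\hat f)\ge\Psi_k(r)-\varepsilon$ with probability at least $1-\varepsilon$. By averaging, the same holds for some fixed pair $(\mathcal H,\mathcal D)$. ∎

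### A.6 Proof of Theorem 5.5

We use two published results.

- If one-way functions exist, there is a polynomial-time family $\mathsf F_s$, with $n$-bit keys, inputs of any prescribed polynomial length and one-bit outputs, that no polynomial-time oracle algorithm distinguishes from a random function with non-negligible advantage [16, 12].
- Given queries to $w:\mathbb F_2^D\to[-1,1]$, one can produce in time $\operatorname{poly}(D,1/\theta,\log(1/\beta))$ a list that, with probability at least $1-\beta$, contains every frequency whose Fourier coefficient has magnitude at least $\theta$ [13, 20].

**The construction.** Take the mixture of Lemma A. Perturb $\pi$ and the $P_b$ so that all their probabilities are multiples of $2^{-p}$, for some $p\ge1$, while preserving (3). Choose maps $b(\cdot)$ and $Y_b(\cdot)$ on $\mathbb F_2^p$ that send the uniform law to $\pi$ and to $P_b$, respectively. Apply Lemma C with $\tau$ small enough to preserve (3), and with $N_0=2^{Q-p}$ for a large constant $Q$.

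Define the linear surjection
$$\Pi:\mathbb F_2^Q\to\mathbb F_2^p,\qquad \Pi\sigma=(\sigma_1,\dots,\sigma_{p-1},\ \sigma_1+\dots+\sigma_Q).$$
Let $\Lambda$ be a $Q\times Q$ matrix whose image is $\ker\Pi$. Define $Z_b:\mathbb F_2^Q\to\mathcal Z$ so that on each coset $\Pi^{-1}(u)$ it enumerates the list of Lemma C for the pair $(b,Y_b(u))$.

An input is $x=(t,v,x_1,\dots,x_Q)$, where $t\in\mathbb F_2^p$, $v\in\mathbb F_2^Q$, and each $x_i$ is a $Q\times n$ binary matrix. For a key $s\in\mathbb F_2^n$, let
$$\sigma_s(x)=v+\big(\mathsf F_s(i,x_i)\big)_{i\in[Q]}+\Lambda(x_1+\dots+x_Q)s,$$
$$f_s(x)=Z_{b(t)}(\sigma_s(x)),\qquad y_s(x)=Y_{b(t)}(\Pi\sigma_s(x)).$$
The class $\mathcal H^s$ consists of the $q$ coordinates of $f_s$.

**Part 1.** Because of the shift $v$, the word $\sigma_s(x)$ is uniform and independent of $t$, for every key. So the type has law $\pi$, and the label given type $b$ has law $P_b$. Given the type and the label, $f_s(x)$ is uniform on the corresponding list. By (3), $\operatorname{risk}(f_s)<r$.

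**Part 2.** Every member of $\mathcal H^s_k$ is $\pm1$ or $\pm\Phi_j\circ f_s$. Expand $\Phi_j\circ Z_b$ in the characters $\chi_\alpha(\sigma)=(-1)^{\langle\alpha,\sigma\rangle}$. By Lemma C, this function has the same mean $u_{b,j}$ on every coset of $\ker\Pi$. Its coefficients therefore vanish at all nonzero $\alpha\in(\ker\Pi)^\perp$, and
$$\Phi_j(f_s(x))=u_{b(t),j}+\sum_{\alpha\notin(\ker\Pi)^\perp}a_{b(t),j,\alpha}\,\chi_\alpha(\sigma_s(x)),\qquad|a_{b,j,\alpha}|\le1. \tag{7}$$

Consider an $\alpha$ in this sum. Since the image of $\Lambda$ is $\ker\Pi$, we have $\Lambda^\top\alpha\ne0$. The all-ones vector lies in $(\ker\Pi)^\perp$, so $\alpha_i=0$ for some $i$. When everything except $x_i$ is fixed,
$$\chi_\alpha(\sigma_s(x))=\pm(-1)^{\alpha^\top\Lambda x_is}. \tag{8}$$
Up to a fixed sign, this is the character of $x_i$ with frequency $(\Lambda^\top\alpha)s^\top$. At least one row of that matrix equals $s$.

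The weak learner receives a weight function $w$, scaled to take values in $[-1,1]$. Let $\theta=\xi/2^{Q+2}$. It proceeds as follows.

1. For each $i\in[Q]$, it draws $O(\theta^{-1}\log(2/\beta))$ random settings of everything except $x_i$. For each setting it lists the frequencies at which the restriction of $w$ has a coefficient of magnitude at least $\theta$.
2. It treats every row of every listed frequency as a candidate key.
3. It forms the candidate hypotheses $\pm1$, the functions $x\mapsto\pm u_{b(t),j}$, and the members of $\mathcal H^{s'}_k$ for every candidate key $s'$.
4. It estimates each candidate's correlation with $w$ within $\xi/4$, and returns the best.

The running time is as claimed. For correctness, let $h$ have the largest correlation with $w$ among the members of all the classes $\mathcal H^s_k$. If $h=\pm1$, it is a candidate. Otherwise $h=\pm\Phi_j\circ f_s$ for some $j$ and $s$, and we let $\bar h=\pm u_{b(t),j}$ with the same sign.

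If $\mathbb E[w(h-\bar h)]\le\xi/2$, the output is within $\xi$ of optimal, because $\bar h$ is a candidate.

If not, some term of the sum in (7) has correlation at least $\xi/2^{Q+1}=2\theta$ with $w$, in absolute value. By (8), the coefficient of the restricted $w$ at $(\Lambda^\top\alpha)s^\top$ has expected magnitude at least $2\theta$ over the random setting. That magnitude is at most $1$, so it is at least $\theta$ with probability at least $\theta$. Hence $s$ is a candidate key with high probability, and $h$ is itself a candidate. Choosing the confidence parameters suitably makes the total failure probability at most $\beta$.

**Part 3.** Since $\Pi\Lambda=0$,
$$y_s(x)=Y_{b(t)}\Big(\Pi\big(v+(\mathsf F_s(i,x_i))_i\big)\Big).$$
Labels can thus be computed from oracle access to $\mathsf F_s$ alone.

Replace $\mathsf F_s$ by a random function, run the learner, and draw a fresh input $x$. Except with probability $\operatorname{poly}(n)2^{-Qn}$, none of the $Q$ pairs $(i,x_i)$ occurred in the learner's queries. In that case, given $x$ and the learner's view, the label has law $P_{b(t)}$. The expected loss is therefore at least $\sum_b\pi_bL(P_b)-o(1)$.

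Now consider the distinguisher that runs this experiment with its oracle and accepts with probability equal to the loss, computed to a fixed accuracy $\zeta$. It runs in polynomial time. By pseudorandomness, the expected risk under $\mathsf F_s$ is at least $\sum_b\pi_bL(P_b)-2\zeta-o(1)$. By (3), this exceeds $\Psi_k(r)-\varepsilon$ for small $\zeta$ and large $n$. ∎

### A.7 Proof of Theorem 5.8 and of the examples

For a matched family $(\nu_y)$, let $\bar\nu=\sum_yP(y)\nu_y$. Every polynomial of degree at most $k$ has the same mean under $\bar\nu$ as under each $\nu_y$. Hence any polynomials $\phi_y\le\ell(y,\cdot)$ of degree at most $k$ certify that
$$L_k(P)\ge\inf_z\sum_yP(y)\phi_y(z). \tag{9}$$

**Part 1.** A convex loss equals its envelope. For $\ell=e+p_y$,
$$\sum_yP(y)\,\mathbb E_{\nu_y}\ell(y,\cdot)=\mathbb E_{\bar\nu}\Big[e+\sum_yP(y)p_y\Big]\ge L(P).$$

**Part 2.** Suppose $L_1=L$, and let $z$ be Bayes optimal for some $P$ of full support. Then
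$$\mathbb E_P\ell(y,z)=L_1(P)\le\mathbb E_P\ell^c(y,z).$$
Since $\ell^c\le\ell$, this forces $\ell^c(y,z)=\ell(y,z)$ for every $y$. As $z$ was arbitrary, $\ell$ is convex. The converse is part 1.

**Part 3.** By the Weierstrass theorem, there are polynomials $p_y$ with $\|p_y''-\ell''(y,\cdot)\|_\infty\le\kappa$. Let $k\ge2$ bound their degrees. Given $P$ and its point $t$, put $g_y=\ell(y,\cdot)-p_y$ and
$$\phi_y(z)=p_y(z)+g_y(t)+g_y'(t)(z-t)-\tfrac\kappa2(z-t)^2 .$$
Taylor's formula gives $\ell(y,z)-\kappa(z-t)^2\le\phi_y(z)\le\ell(y,z)$. By (9) and the growth condition, $L_k(P)\ge L(P)$. The degree $k$ does not depend on $P$.

**Part 4.** Sufficiency is part 1. If $g$ is not a polynomial of degree at most $k$, its divided difference on some $k+2$ points is nonzero. The coefficients of that divided difference annihilate all polynomials of degree at most $k$. Their positive and negative parts, normalized, form a matched pair under which $g$ has different means. Assign the larger mean to the label $+1$. For uniform $P$, this gives $L_k(P)<1/2=L(P)$.

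**Part 5.** By Jackson's theorem, a 1-Lipschitz function on $[-1,1]$ is uniformly within $O(1/k)$ of a polynomial of degree at most $k$. Shifting these polynomials down and applying (9) gives $L\le L_k+O(1/k)$. This proves the first claim.

For the second, split the $k+2$ equally spaced points from $-1$ to $1$ alternately into sets $S_+$ and $S_-$. Let $\ell(y,z)=\operatorname{dist}(z,S_y)$. The binomial coefficients of the $(k+1)$-st finite difference give a matched pair supported on $S_+$ and $S_-$, so $L_k=0$. The two sets are at distance $2/(k+1)$, so $L(P)\ge1/(k+1)$ for uniform $P$.

**The examples.** Affine rescaling of a loss does not change its order.

*Spring loss.* It is the logistic loss plus an even function. The logistic loss is $-z/2$ plus an even function. Part 1 applies with $k=1$.

*Clipped logistic loss.* Here $F(z)=\min\{\ln(1+e^{-z}),\ln(1+e^2)\}$. For uniform $P$ the prediction $0$ is Bayes optimal, by convexity on $[-2,2]$ and because $\frac12\ln(1+e^2)>\ln2$. If the order were one, the argument of part 2 would show that $F$ meets its envelope at $0$. The tangent $\ln2-z/2$ would then lie below $F$ on $[-B,B]$. At $z=-3$, however, it exceeds $2.19$, while $F(-3)<2.13$.

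*Savage loss.* Here $\ell(y,z)=(\mathbf 1[y=1]-p(z))^2$, with $p(z)=1/(1+e^{-2Bz})$. Each $z$ is Bayes optimal for $P(1)=p(z)$. The function $p^2$ is strictly concave where $p>2/3$, so part 2 excludes order one. Given $P$, let $p(t)$ be the projection of $P(1)$ on the range of $p$. The excess risk of $z$ is then at least $(p(z)-p(t))^2\ge(\min p')^2(z-t)^2$, so part 3 applies.

*Sigmoid and 0/1 losses.* These are symmetric, with $g$ a hyperbolic tangent and a sign function respectively. Part 4 applies.

*Equation (2).* The envelope of $\mathbf 1[yz<\theta]$ is $(\theta-yz)_+/(1+\theta)$. Hence $L(P)=\min_yP(y)$ and $L_1(P)=\frac{2\theta}{1+\theta}L(P)$. Since $L$ ranges over $[0,1/2]$, equation (2) follows. ∎

### A.8 Proof of Proposition 6.1

Take an ensemble $f$ of risk at most $\mathrm{OPT}+\varepsilon$. The multicalibration error is convex in $h$, so it is at most $\alpha$ for each coordinate of $\Phi\circ f$. By Markov's inequality, the pairs $(C,y)$ with
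$$\big\|\mathbb E[\Phi(f)\mid C,y]-\mathbb E[\Phi(f)\mid C]\big\|_\infty>\rho\varepsilon$$
have total probability at most $J\alpha/(\rho\varepsilon)$.

By Carathéodory's theorem, the law of $f(x)$ given $(C,y)$ can be replaced by a finitely supported law with the same means of $\Phi$ and of $\ell(y,\cdot)$. Let $P_C$ be the label distribution in cell $C$. Applying Lemma 4.3 in each cell, with $u=\mathbb E[\Phi(f)\mid C]$, gives
$$\sum_C\Pr(C)\,L_k(P_C)\le\mathrm{OPT}+2\varepsilon+\frac{J\alpha}{\rho\varepsilon}.$$
The predictor has risk at most $\sum_C\Pr(C)L(P_C)+\varepsilon$. The claim now follows from Definition 4.2. ∎
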